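\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Convergence Proof for Variable Projection\\ with Conjugate Gradient Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variable projected augmented Lagrangian method ({\tt VPAL}) solves large $\ell_1$-regularized inverse problems by eliminating the non-smooth variable. Solomon, Renaut and Chung showed that its inner loop, run with Polak--Ribi\`ere directions and a non-monotone line search, has a stationary accumulation point. We give a short, self-contained proof of this theorem. The line search yields an inequality that is valid for arbitrary search directions. If the gradients stayed away from zero, this inequality would make the length of the search direction drop by a fixed amount at every late iteration, which is impossible. The proof needs no bound on the directions and no information on the limiting behavior of the step sizes.
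\end{abstract}

\section{Introduction}

Inverse problems with an $\ell_1$ or total variation penalty are usually solved by splitting methods, which move the non-smooth term onto an auxiliary variable. The optimal value of that variable is often available in closed form. The \emph{variable projected augmented Lagrangian} method ({\tt VPAL}) of Chung and Renaut \cite{CR} exploits this by taking line search steps in the primary variable and resetting the auxiliary variable to its optimum after each one. For EEG source localization, Solomon, Renaut and Chung \cite{SRC} replaced the gradient steps of \cite{CR} with nonlinear conjugate gradient steps. Their main theorem says that a subsequence of the inner iterates converges to a stationary point.

\medskip
\noindent\emph{Approaches and Challenges.}
A Polak--Ribi\`ere direction \cite{PR} can point uphill, so the standard theory of descent methods does not apply. In particular, the later analysis of {\tt VPAL} by Aleotti et al.\ \cite[Theorem 3.4]{ABBCC}, which assumes a uniform angle condition and exact line searches, does not cover this iteration.

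The closest earlier argument is that of Zhou \cite{Zhou} for smooth functions, which \cite{SRC} adapts. It first shows that the steps tend to zero. Supposing that the gradients stay away from zero, it then proves that the search directions are bounded. Finally, it separates the case in which the directions vanish along a subsequence from the case in which the step sizes tend to zero, and finds a contradiction in each. In \cite{SRC} this takes three lemmas and the proof of the theorem, with the rest of the boundedness argument and of the second case deferred to \cite{Zhou}.

\medskip
\noindent\emph{Contributions.}
We replace the boundedness lemma and both cases with one inequality between the search direction $s_j$ and the gradient $g_j$,
\[
\|s_j\|\le \|s_j+g_j\|+o(1).
\]
It follows from the line search alone. Under the contradiction hypothesis it forces $\|s_j\|$ to decrease without bound.

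The other ingredients are known. Summing the line search condition and examining the last rejected step are both done in \cite{Zhou,SRC}, and a line search of this type appears in Li and Fukushima \cite{LF}. That short steps make the Polak--Ribi\`ere parameter small is the idea behind Property~$(*)$ of Gilbert and Nocedal \cite{GN}. Dai et al.\ \cite{Dai} take norms in the identity $s_j+g_j=\beta_js_{j-1}$ in their analysis of descent directions.

\medskip
\noindent\emph{Structure.}
Section~\ref{sec:setup} fixes the problem. Section~\ref{sec:vpal} states the iteration and proves the theorem. Section~\ref{sec:disc} compares the proof with the earlier one and records some extensions, and Section~\ref{sec:concl} concludes.

\section{Background and Problem Setup}\label{sec:setup}

While the Lagrange multiplier is held fixed, {\tt VPAL} seeks a minimizer of an augmented Lagrangian
\[
h(x,y)=\varphi(x,y)+r(y),\qquad x\in\mathbb R^{n_x},\quad y\in\mathbb R^{n_y}.
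\]
Throughout, $\varphi$ is continuously differentiable, convex in $x$ and strictly convex in $y$. This includes the smooth, strictly convex functions considered in \cite{SRC}. The function $r\colon\mathbb R^{n_y}\to\mathbb R$ is convex, and therefore continuous. As in \cite{SRC}, the minimizer
\[
\mathcal Z(x)=\argmin_{y}\,h(x,y)
\]
is assumed to exist for every $x$. It is unique by strict convexity. The model case, which contains the EEG problem, is
\[
\varphi(x,y)=\tfrac12\|Ax-w\|^2+\tfrac{\eta^2}{2}\|Dx-y+c\|^2,\qquad r(y)=\mu\|y\|_1,
\]
where $\mathcal Z(x)$ is obtained by soft thresholding $Dx+c$.

We write $\|\cdot\|$ for the Euclidean norm and $g=\nabla_x\varphi$. A point $(x,y)$ is \emph{stationary} if $g(x,y)=0$ and $0\in\nabla_y\varphi(x,y)+\partial r(y)$. The inclusion is the optimality condition for the convex function $h(x,\cdot)$, so stationarity means
\begin{equation}\label{eq:stat}
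g(x,y)=0\quad\text{and}\quad y=\mathcal Z(x).
\end{equation}

\section{The Variable Projected Iteration}\label{sec:vpal}

\subsection{{\tt VPAL} with Polak--Ribi\`ere Update}\label{sec:alg}

Fix $\delta>0$, $\rho\in(0,1)$ and tolerances $\epsilon_j>0$ with $\sum_{j\ge0}\epsilon_j\le\epsilon<\infty$. Abbreviate $g_j=g(x_j,y_j)$. The inner loop starts from any $(x_0,y_0)$, with $s_0=-g_0$, and repeats the following steps for $j=0,1,2,\dots$.

\begin{enumerate}
\item Let $\alpha_j$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ such that
\begin{equation}\label{eq:ls}
\varphi(x_j+\alpha s_j,y_j)\le\varphi(x_j,y_j)-\delta\|\alpha s_j\|^2+\epsilon_j .
\end{equation}
\item Set $x_{j+1}=x_j+\alpha_js_j$ and $y_{j+1}=\mathcal Z(x_{j+1})$.
\item Set $s_{j+1}=-g_{j+1}+\beta_{j+1}s_j$, where
\begin{equation}\label{eq:PR}
\beta_{j+1}=\frac{g_{j+1}^\top(g_{j+1}-g_j)}{\|g_j\|^2}.
\end{equation}
\end{enumerate}

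The step size exists because $\varphi$ is continuous and $\epsilon_j>0$. The pseudocode in \cite{SRC} prints a minus sign in Step~2; we use the plus sign of its line search and convergence proof.

If $g_j=0$ for some $j\ge1$, then $(x_j,y_j)$ satisfies \eqref{eq:stat} and the loop stops at a stationary point. We therefore consider only infinite runs. If $g_0=0$, then $s_0=0$ and the value of $\beta_1$ is immaterial, so we take it to be $0$.

\subsection{Convergence Analysis}

\noindent\emph{Assumptions and Settings.}
The hypotheses are those of \cite{SRC}.

\begin{assumption}\label{as:1}
The set $\mathcal L=\{(x,y): h(x,y)\le h(x_0,y_0)+\epsilon\}$ is bounded.
\end{assumption}

\begin{assumption}\label{as:2}
The map $g$ is Lipschitz on a neighborhood $\mathcal N$ of $\mathcal L$, and $\mathcal Z$ is Lipschitz on $\{x:(x,y)\in\mathcal N\text{ for some }y\}$.
\end{assumption}

Since $h$ is continuous, $\mathcal L$ is compact, and both $h$ and $g$ are bounded on it. The following lemma concerns Steps 1 and 2 only, so it holds however the directions are chosen.

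\begin{lemma}\label{lem}
Under Assumptions \ref{as:1} and \ref{as:2}, all iterates lie in $\mathcal L$, $g_{j+1}-g_j\to0$, and there are numbers $e_j\to0$ such that
\begin{equation}\label{eq:key}
\|s_j\|\le\|s_j+g_j\|+e_j .
\end{equation}
\end{lemma}

\begin{proof}
Put $p_j=\alpha_js_j=x_{j+1}-x_j$. By the definition of $\mathcal Z$ and by \eqref{eq:ls},
\begin{equation}\label{eq:dec}
h(x_{j+1},y_{j+1})\le h(x_{j+1},y_j)\le h(x_j,y_j)-\delta\|p_j\|^2+\epsilon_j .
\end{equation}
Summing over $j$ shows that the iterates lie in $\mathcal L$ and, as $h$ is bounded there, that $\sum_j\|p_j\|^2<\infty$. Hence $p_j\to0$, and $y_{j+1}-y_j\to0$ by Assumption~\ref{as:2}. Define
\[
v_j=g(x_j+p_j/\rho,\,y_j)+\delta p_j/\rho,\qquad e_j=\|p_j\|+\|v_j-g_j\|.
\]
Because $g$ is uniformly continuous on bounded sets, $g_{j+1}-g_j\to0$ and $e_j\to0$.

If $\alpha_j=1$, then $\|s_j\|=\|p_j\|\le e_j$ and \eqref{eq:key} holds. Otherwise the trial step $t=\alpha_j/\rho$ violates \eqref{eq:ls}, and convexity in $x$ gives
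\[
t\,g(x_j+ts_j,y_j)^\top s_j\ \ge\ \varphi(x_j+ts_j,y_j)-\varphi(x_j,y_j)\ >\ -\delta t^2\|s_j\|^2 .
\]
Since $ts_j=p_j/\rho$, this says that $v_j^\top s_j>0$. Therefore
$\|s_j\|\le\|s_j+v_j\|\le\|s_j+g_j\|+e_j$.
\end{proof}

\begin{theorem}[Solomon, Renaut and Chung \cite{SRC}]\label{thm}
Under Assumptions \ref{as:1} and \ref{as:2}, some subsequence of the iterates $(x_j,y_j)$ of Section~\ref{sec:alg} converges to a stationary point of $h$.
\end{theorem}

\begin{proof}
Suppose that $\|g_j\|\ge\tau>0$ for all large $j$. The $g_j$ are bounded and $g_{j+1}-g_j\to0$, so \eqref{eq:PR} gives $\beta_j\to0$. By the triangle inequality, \eqref{eq:key} and $s_j+g_j=\beta_js_{j-1}$, for all large $j$,
\begin{equation}\label{eq:drop}
\|g_j\|+\|s_j\|\ \le\ \|s_j+g_j\|+2\|s_j\|\ \le\ 3|\beta_j|\,\|s_{j-1}\|+2e_j\ \le\ \|s_{j-1}\|+\tfrac{\tau}{2}.
\end{equation}
Thus $\|s_j\|\le\|s_{j-1}\|-\tau/2$ for all large $j$, which is impossible for a non-negative sequence.

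Hence $g_j\to0$ along a subsequence. By compactness we may assume that $(x_j,y_j)\to(\hat x,\hat y)\in\mathcal L$ along it. Continuity of $g$ and $\mathcal Z$ gives $g(\hat x,\hat y)=0$ and $\hat y=\mathcal Z(\hat x)$, which is \eqref{eq:stat}.
\end{proof}

\section{Discussion}\label{sec:disc}

The saving comes from how the rejected step is used. In \cite{Zhou,SRC} it serves to estimate the slope $g_j^\top s_j$. The error in that estimate carries a factor $\|s_j\|$, which is why the directions must be bounded first. Here we keep only the sign of $v_j^\top s_j$ and turn it into a comparison of lengths. Replacing $v_j$ with $g_j$ then costs at most $\|v_j-g_j\|$, however long $s_j$ is. The resulting inequality also holds at full steps, so it is available at every iteration, and no cases concerning the limits of $\alpha_j$ or $s_j$ arise.

The saving does not depend on convexity in $x$. Without it, the mean value theorem gives $v_j^\top s_j>0$ when $g$ is evaluated at a suitable point between $x_j$ and $x_j+ts_j$ in the definition of $v_j$, and the rest is unchanged. After deleting the variable $y$, the argument therefore also covers the smooth non-convex setting of \cite{Zhou}.

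The proof gives somewhat more than Theorem~\ref{thm}.

\begin{corollary}
Let Assumption~\ref{as:1} hold.
\begin{enumerate}
\item[(a)] Theorem~\ref{thm} remains true without Assumption~\ref{as:2}, and for any parameters $\beta_j$ that are no larger in absolute value than those given by \eqref{eq:PR}.
\item[(b)] If moreover $\varphi$ is strictly convex in $(x,y)$ jointly, then the whole sequence converges to the unique minimizer of $h$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Formula \eqref{eq:PR} was used only to obtain $\beta_j\to0$, which persists for smaller parameters. Assumption~\ref{as:2} was used only to obtain $y_{j+1}-y_j\to0$ and $\hat y=\mathcal Z(\hat x)$. Now the set
\[
\mathcal G=\{(x,y)\in\mathcal L: h(x,y)\le h(x,y')\text{ for all }y'\}
\]
is compact, and by \eqref{eq:dec} it contains $(x_j,y_j)$ for $j\ge1$. The projection $(x,y)\mapsto x$ is continuous and injective on $\mathcal G$. Its inverse $x\mapsto(x,\mathcal Z(x))$ is therefore continuous on the compact image, and hence uniformly continuous there. Both facts follow.

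(b) By strict convexity of $h$, the stationary point $(\hat x,\hat y)$ is its unique minimizer. For $k\ge j$, \eqref{eq:dec} gives $h(x_k,y_k)\le h(x_j,y_j)+\sum_{i\ge j}\epsilon_i$. Letting $k\to\infty$, and then $j\to\infty$ along the convergent subsequence, we find $\limsup_k h(x_k,y_k)\le h(\hat x,\hat y)$. So $(\hat x,\hat y)$ is the only accumulation point of the bounded sequence of iterates.
\end{proof}

Part (a) includes the hybrid rule for $\beta_j$ implemented in \cite{SRC}, which clips \eqref{eq:PR} to an interval centered at zero, provided it is combined with the line search \eqref{eq:ls}.

\section{Conclusions \& Outlook}\label{sec:concl}

Convergence of the {\tt VPAL} inner loop follows from the line search inequality \eqref{eq:key} and the single estimate \eqref{eq:drop}. Like the original theorem, the result concerns a fixed multiplier and backtracking step sizes. The experiments in \cite{SRC} use a linearized step size and update the multiplier after two inner iterations. That variant calls for a separate analysis.

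\end{document}
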